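# Random versus equispaced observation times for the estimation of a shift in semiparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the shift of an unknown symmetric periodic regression function of exact regularity $s\in(0,1)$, and ask whether anything is gained by observing it at random times rather than on a regular grid. We determine the minimax rate for both designs. The two rates coincide when $s\ge1/2$, and random times are strictly better for every $s<1/2$. For $s\le1/4$, the grid cannot beat $1/n$ even without noise, whereas noisy observations at random times can, and their rate approaches $n^{-2}$ as $s$ tends to zero. For random times, one estimator attains the optimal rate for every $s$. Under a power law for the spectrum, we identify its limit law, which is Gaussian for $s\ge1/4$ and is governed by a fractional Brownian motion of index $2s+1/2$ otherwise. For Gaussian noise, its asymptotic risk is optimal, including the constant.

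## 1. Introduction

Periodic signals, such as electrocardiograms or the light curves of variable stars, are recorded sometimes by a regular clock and sometimes at irregular times. They are often far from smooth, and their sharp features carry much of the information on their phase. The shape-invariant models of Lawton, Sylvestre and Maggio [13] are a standard description of such data. The simplest one is

$$Y_i=f(X_i-\theta)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $f$ is an unknown symmetric function of period 1 and the shift $\theta$ is the parameter of interest.

Bercu and Fraysse [2] estimated $\theta$ at the rate $n^{-1/2}$ by a Robbins–Monro algorithm driven by the first harmonic of $f$. They departed from the usual setting in two ways: their observation times are random, and their function $f$ need not have a derivative. Taken together, these two features suggest a question. *When $f$ is rough, are random times actually more informative about $\theta$ than equispaced ones?*

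We consider functions whose increments over a lag $t$ have size $|t|^s$ in quadratic mean. We prove that the minimax rates are as follows.

| Regularity | Random times | Equispaced times |
|---|---|---|
| $1/2\le s<1$ | $n^{-3/(4s+2)}$ | $n^{-3/(4s+2)}$ |
| $1/4<s<1/2$ | $n^{-3/(4s+2)}$ | $n^{-(4s^2-3s+2)/(2s+1)}$ |
| $s=1/4$ | $(n\sqrt{\log n})^{-1}$ | $n^{-1}$ |
| $0<s<1/4$ | $n^{-2/(4s+1)}$ | $n^{-1}$ |

Hence the answer is positive exactly when $s<1/2$. There are two reasons for this. First, a symmetric function oscillating at the scale of the grid can imitate, on the grid, any perturbation of size $n^{-s}$, including the effect of a shift on the low frequencies. This exceeds the noise level $n^{-1/2}$ when $s<1/2$. Second, symmetry is detected through pairs of observations whose midpoint is close to $\theta$. A grid has about $2n$ distinct midpoints, while random times have about $n^2/2$.

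For smooth $f$ in Gaussian white noise, the theory is known up to the second order from Dalalyan, Golubev and Tsybakov [8]. The work closest to ours is that of Castillo and Cator [6], who took up nondifferentiable $f$ in white noise. They showed that sieve estimators based on the cumulated periodogram converge faster than $n^{-1/2}$ when the Fisher information of the sieve grows suitably. They also proved a lower bound showing that the rates available for a known shape are out of reach, and suggested that their estimator might be improved. The exponent $3/(4s+2)$ is the one naturally attached to such sieves, and we claim no priority for it. It also appears for $s=1/2$ in Koike [12], who proved local asymptotic normality for a small lag between two noisy Brownian motions. Arias-Castro and Zheng [1] treat rough but known shapes at random times, and Compton and Valiant [7] study the price of an unknown shape in the location of a density.

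White noise has no observation times, and its equivalence with regression [4, 5] requires regularity above $1/2$, so it cannot decide our question. To the best of our knowledge, the separation between the two designs, the rates for $s\le1/4$, the rate on the grid for $s<1/2$, and the adaptive limit laws with their optimal constants are new.

Several ideas are borrowed. Weighting frequencies by their signal-to-noise ratio is classical in time delay estimation [11]. Estimators of Pitman type and the limit variable $\zeta_H$ below come from Ibragimov and Has'minskii [10]. An elbow at $1/4$ is familiar for quadratic functionals [3], and the use of random sampling against aliasing goes back to Shapiro and Silverman [15].

Sections 2 and 3 state the results for random and for equispaced times, and Section 4 gives examples. The proofs occupy Sections 5 and 6.

## 2. Estimation of the shift from random times

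The errors $(\varepsilon_i)$ are independent and identically distributed, with mean zero and unknown variance $0<\sigma^2<\infty$. The shift lies in $\Theta=[-\theta^*,\theta^*]$, where $0<\theta^*<1/4$. Norms, and integrals without limits, are taken over one period, and $\|\cdot\|$ is the $L^2$ norm. We write $e_k(x)=\exp(2\pi\mathrm ikx)$ and

$$f_k=\int f(x)\cos(2\pi kx)\,dx,\qquad F_f(x)=\sum_{k>x}f_k^2,\qquad \tau_f(t)=\Big\|\sup_{|u|<t}|f(\cdot+u)-f|\Big\|.$$

The last quantity is an averaged modulus of continuity in the sense of [14]. Fix $0<s<1$ and $M\ge1$. Our hypotheses are the following.

**$(\mathcal H_1)$** The times $(X_i)$ are independent, uniform on $[-1/2,1/2]$, and independent of $(\varepsilon_i)$.

**$(\mathcal H_2)$** The function $f$ belongs to the class $\mathcal F(s,M)$ of symmetric Borel functions of period 1 such that, for all $t>0$ and $x\ge1$,
$$\sup|f|\le M,\qquad |f_1|\ge1/M,\qquad \tau_f(t)\le Mt^s,\qquad F_f(x)\ge x^{-2s}/M.$$

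The last condition says that $f$ is no smoother than $s$. Without it, the class would contain a cosine and no rate faster than $n^{-1/2}$ would be possible under Gaussian noise. Averaging the identity $\|f(\cdot+t)-f\|^2=8\sum_{k\ge1}f_k^2\sin^2(\pi kt)$ over $0<t<1/x$ gives $F_f(x)\le M^2x^{-2s}$. Hence there are constants $B\ge2$ and $c,C>0$, depending only on $s$ and $M$, such that

$$cx^{-2s}\le\sum_{x<k\le Bx}f_k^2\le Cx^{-2s},\qquad x\ge1.\tag{2.1}$$

The limit laws require a more precise hypothesis.

**$(\mathcal H_3)$** The function $f$ is continuous and, for some $a>0$, $F_f(x)\sim\frac a{2s}x^{-2s}$ as $x\to\infty$.

When $(\mathcal H_3)$ is not assumed, we set $a=1$. Let

$$p=2s+1,\qquad H=\min(1,2s+1/2),\qquad \nu=2an/\sigma^2,$$

and define $r_n>0$ by

$$r_n^{-2H}=\begin{cases}4\pi^2\nu^{3/p}\displaystyle\int_0^\infty\frac{z^{2-p}}{1+z^p}\,dz,& s>1/4,\\[2mm] \dfrac{4\pi^2}{3}\,\nu^2\log n,& s=1/4,\\[2mm] \nu^2\displaystyle\int_0^\infty z^{-2p}\sin^2(2\pi z)\,dz,& s<1/4.\end{cases}\tag{2.2}$$

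The order of $r_n$ is the rate for random times given in the Introduction.

Our estimator uses none of $s$, $M$, $a$ and $\sigma$. Let $m=\lfloor n/\log n\rfloor$ and $q=\lfloor n^{1/8}\rfloor$. From the first $m$ observations, compute

$$\tilde c_k=\frac1m\sum_{j\le m}Y_je_{-k}(X_j),\qquad \tilde h=\sum_{|k|\le q}\Big(1-\frac{|k|}{q+1}\Big)\tilde c_ke_k,\qquad \tilde\sigma^2=\frac1m\sum_{j\le m}Y_j^2-\|\tilde h\|^2.$$

Let $\tilde\theta$ be the root in $(-1/4,1/4]$ of $\operatorname{Im}(\tilde c_1e_1(t))=0$. This is the empirical version of the equation solved by the algorithm of [2]. With $\tilde F(x)=\sum_{x<k\le x\log n}|\tilde c_k|^2$, put

$$\tilde s=\frac{\log(\tilde F(q)/\tilde F(q^2))}{2\log q},\qquad \tilde a=\frac{2\tilde s\,\tilde F(q)^2}{\tilde F(q^2)},\qquad \tilde\lambda_k=\frac{2n\tilde a}{\tilde\sigma^2k^{2\tilde s+1}}.$$

The other observations enter through the residuals $R_i=Y_i-\tilde h(X_i)$ and the contrast

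$$L_n(t)=\frac1{n\tilde\sigma^2}\sum_{m<i<j\le n}R_iR_j\sum_{q<k\le n^2}\frac{\tilde\lambda_k}{1+\tilde\lambda_k}\cos\big(2\pi k(X_i+X_j-2t)\big).\tag{2.3}$$

We set $L_n=0$ unless $\tilde s$ and $\tilde\sigma^2$ are well defined and positive, and $\tilde\theta=0$ if $\tilde c_1=0$. Finally,

$$\hat\theta_n=\frac{\int_{I_n}t\,e^{L_n(t)}dt}{\int_{I_n}e^{L_n(t)}dt},\qquad I_n=[\tilde\theta-n^{-1/3},\tilde\theta+n^{-1/3}].\tag{2.4}$$

**Theorem 2.1.** *Assume $(\mathcal H_1)$. For every $0<s<1$ and $M\ge1$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\,f\in\mathcal F(s,M)}\mathbb P_{\theta,f}\big(|\hat\theta_n-\theta|>Ar_n\big)=0.$$

To describe the limit law, let $W_H$ be the continuous centered Gaussian process on $\mathbb R$ with $W_H(0)=0$ and $\mathbb E(W_H(u)-W_H(v))^2=|u-v|^{2H}$. Define

$$Z(u)=\exp\big(W_H(u)-|u|^{2H}/2\big),\qquad \zeta_H=\frac{\int_{\mathbb R}uZ(u)\,du}{\int_{\mathbb R}Z(u)\,du}.$$

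When $H=1$, we have $W_1(u)=uW_1(1)$, and $\zeta_1=W_1(1)$ is standard normal.

**Theorem 2.2.** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_3)$. Then, uniformly in $\theta\in\Theta$,*
$$r_n^{-1}(\hat\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\zeta_H.$$

We turn to optimality. Fix $\theta_0$ in the interior of $\Theta$. For a sequence $T=(T_n)$ of possibly randomized estimators, define the local asymptotic risk

$$\mathcal R(T,f)=\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{|\theta-\theta_0|\le Ar_n}\mathbb E_{\theta,f}\min\big\{4A^2,\ r_n^{-2}(T_n-\theta)^2\big\}.$$

Theorem 2.2 gives $\mathcal R(\hat\theta,f)=\mathbb E\zeta_H^2$ for every $f$ satisfying its hypotheses. Let $\Pi$ be the law of $f(x)=2\sum_{k\ge1}f_k\cos(2\pi kx)$, where the $f_k$ are independent with law $\mathcal N(0,ak^{-p})$.

**Theorem 2.3.** *Assume $(\mathcal H_1)$ and Gaussian errors. Then $\Pi$-almost every $f$ satisfies $(\mathcal H_3)$, and $(\mathcal H_2)$ for some $M$. For every sequence $T$ of estimators, even one depending on $s$, $a$ and $\sigma$,*
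$$\mathcal R(T,f)\ge\mathbb E\zeta_H^2\qquad\text{for }\Pi\text{-almost every }f.\tag{2.5}$$
*Moreover, for $M$ large enough and some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in\Theta,\,f\in\mathcal F(s,M)}\mathbb P_{\theta,f}\big(|T_n-\theta|\ge cr_n\big)>0.\tag{2.6}$$

**Remark 2.1.** The minimax rate is unchanged if, as in [2], the times have a known density $g$ with $0<g_-\le g\le g_+<\infty$. Keeping each observation with probability $g_-/g(X_i)$ produces a uniform sample of size at least $g_-n/2$, with probability tending to one. Conversely, keeping each of $\lceil2g_+n\rceil$ uniform observations with probability $g(X_i)/g_+$ produces at least $n$ observations with density $g$, with probability tending to one. We claim the exact constants only for uniform times.

## 3. Estimation of the shift from equispaced times

We now replace $(\mathcal H_1)$ by the following hypothesis.

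**$(\mathcal H_1^*)$** The times are $X_j=j/n$ modulo 1.

Put

$$\delta_n=n^{-\min(s,1/2)},\qquad K_n=\min\big\{n,(n\delta_n)^{2/p}\big\},\qquad r_n^*=\delta_nK_n^{s-1}.\tag{3.1}$$

Then $r_n^*$ is the rate for equispaced times given in the Introduction.

Let $\hat c_k$ be the Fourier coefficients of the step function equal to $Y_j$ on the cell of length $1/n$ centered at $X_j$. With $B$ as in (2.1), define

$$\psi_K(t)=\sum_{K/B<k\le K}\operatorname{Im}\big(\hat c_k^{\,2}e_{2k}(t)\big).$$

Let $K_0$ and $K^*$ be the largest powers of two not exceeding $\log n$ and $K_n/4$, respectively. Start from the root $t_{K_0/2}$ in $(-1/4,1/4]$ of $\operatorname{Im}(\hat c_1e_1(t))=0$. For $K=K_0,2K_0,\dots,K^*$, let $t_K$ be the smallest minimizer of $|\psi_K(t)|$ over $|t-t_{K/2}|\le1/(16K)$. Our estimator is $\theta_n^*=t_{K^*}$. It depends on $s$ and $M$.

**Theorem 3.1.** *Assume $(\mathcal H_1^*)$. Then*
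$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\,f\in\mathcal F(s,M)}\mathbb P_{\theta,f}\big(|\theta_n^*-\theta|>Ar_n^*\big)=0.$$

**Theorem 3.2.** *Assume $(\mathcal H_1^*)$ and Gaussian errors. For $M$ large enough,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in\Theta,\,f\in\mathcal F(s,M)}\mathbb P_{\theta,f}\big(|T_n-\theta|\ge r_n^*/2\big)>0.$$
*If $s\le1/4$, this holds for any error law, and even without noise.*

**Corollary 3.1.** *The minimax rates satisfy $r_n\asymp r_n^*$ if $s\ge1/2$, and $r_n=o(r_n^*)$ if $s<1/2$.*

Indeed, $r_n^*/r_n$ has order $n^{(1-2s)(4s-1)/(4s+2)}$ for $1/4<s<1/2$, order $\sqrt{\log n}$ for $s=1/4$, and order $n^{(1-4s)/(1+4s)}$ for $s<1/4$.

## 4. Examples

### 4.1. A Brownian shape

Let $f(x)=W(|x|)$ on $[-1/2,1/2]$, where $W$ is a standard Brownian motion. Then

$$f_k=-\frac1{\pi k}\int_0^{1/2}\sin(2\pi kx)\,dW(x),\qquad k\ge1.$$

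Up to its mean, $f$ therefore has law $\Pi$ with $s=1/2$ and $a=1/(4\pi^2)$. For almost every path, Theorem 2.2 gives

$$n^{3/4}(\hat\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\sqrt2\,\sigma^3\big).$$

By Theorem 2.3, under Gaussian noise no estimator has a smaller local asymptotic risk on a set of paths of positive probability.

### 4.2. A Weierstrass shape

By Lemma 5.3 below, $\sum_{l\ge0}2^{-ls}\cos(2\pi2^lx)$ belongs to $\mathcal F(s,M)$ for some $M$. For $s=1/8$, the estimator $\hat\theta_n$ locates its center with error $O_{\mathbb P}(n^{-4/3})$, far below the typical distance between neighboring observation times.

### 4.3. Estimation of the regression function

Under $(\mathcal H_1)$ and $(\mathcal H_2)$, the empirical Fourier series $\hat h_n$ with $n^{1/p}$ harmonics estimates $f(\cdot-\theta)$ with $L^2$ error $O_{\mathbb P}(n^{-s/p})$. Estimating $f$ by $\hat h_n(\cdot+\hat\theta_n)$ changes this error by at most $M|\hat\theta_n-\theta|^s=o_{\mathbb P}(n^{-s/p})$. By contrast, (2.1) shows that a shift error of order $n^{-1/2}$ costs $n^{-s/2}$, which is the dominant term when $s<1/2$.

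## 5. Proofs of the results for random times

Throughout the proofs, $n$ is large. The constants $c,C>0$ do not depend on $n$, on $\theta$, or on $f\in\mathcal F(s,M)$.

### 5.1. Preliminary estimates

Let $N=\nu^{1/p}$, $\lambda(x)=(N/x)^p$ and $w=\lambda/(1+\lambda)$. Note that $n^{1/3}=o(N)$, $N=o(n)$ and $n^{-2}=o(r_n)$. Define

$$\Phi(y)=\int_0^y\frac{z^{2-p}}{1+z^p}\,dz,\qquad D(t)=t^2\int_0^{1/|t|}x^2w(x)\lambda(x)\,dx=N^3t^2\,\Phi\Big(\frac1{N|t|}\Big),$$

with $D(0)=0$. For $\kappa\ge1$, we have $\Phi(y)\le\Phi(\kappa y)\le\kappa^{3-p}\Phi(y)$, so that

$$\kappa^{2s}D(t)\le D(\kappa t)\le\kappa^2D(t).\tag{5.1}$$

For $y\ge1$, $\Phi(y)$ has order $1$, $\log(1+y)$ or $y^{1-4s}$, according as $s>1/4$, $s=1/4$ or $s<1/4$. With $\beta=\min(3/2,1+4s)>1$, it follows that

$$D(t/\kappa)\le C\kappa^{-\beta}D(t)\qquad(|t|\le1/N,\ \kappa\ge1),\tag{5.2}$$

$$D(r_n)\asymp1,\qquad D(1/N)\asymp N,\qquad N^3r_n^2\le C.\tag{5.3}$$

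In particular, $Nr_n\le CN^{-1/2}$. Since $w$ and $\lambda$ decrease, we also have

$$\int_y^\infty w\lambda\le\frac{y\,w(y)\lambda(y)}{2s}\le CD(1/y).\tag{5.4}$$

Let $h=f(\cdot-\theta)$ and $\rho=h-\tilde h$. For $q<k\le n^2$, put $b_k=\sigma^2\tilde\sigma^{-2}\tilde\lambda_k/(1+\tilde\lambda_k)$, and put $b_k=0$ otherwise.

**Lemma 5.1.** *There are events $\Omega_n$, determined by the first $m$ observations and with probability tending to one uniformly in $\theta$ and $f$, on which*
$$|\tilde\theta-\theta|\le\tfrac12n^{-1/3},\qquad\|\rho\|_\infty\le2M+1,\qquad c\le b_k/w(k)\le C\quad(q<k\le n^2).$$
*For fixed $f$ satisfying $(\mathcal H_3)$, one may also require that $\|\rho\|_\infty$ and $\max_{q<k\le n^2}|b_k/w(k)-1|$ be bounded on $\Omega_n$ by a deterministic sequence tending to zero. The condition on $f_1$ is needed only for the bound on $\tilde\theta$.*

*Proof.* The variable $\tilde c_k$ has mean $c_k=f_ke_{-k}(\theta)$ and variance at most $C/m$. Hence $\tilde\theta-\theta=O_{\mathbb P}(m^{-1/2})$ and $\|\tilde h-\mathbb E\tilde h\|_\infty=O_{\mathbb P}(q/\sqrt m)$. The function $\mathbb E\tilde h$ is a Fejér mean of $h$. It is bounded by $M$, it tends to $h$ in $L^2$ uniformly over the class, and it tends to $h$ in the supremum norm if $f$ is continuous. This gives the claims on $\rho$. With the law of large numbers, it also gives $\tilde\sigma^2\to\sigma^2$ in probability.

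For $x\in\{q,q^2\}$,
$$\sum_{x<k\le x\log n}|\tilde c_k-c_k|^2=O_{\mathbb P}(x\log n/m)=o_{\mathbb P}(x^{-2}),$$
and $F_f(x\log n)=o(F_f(x))$. Thus $\tilde F(x)/F_f(x)\to1$ in probability. With probability tending to one, we therefore have $|\tilde s-s|\log n\le C$ and $c\le\tilde a\le C$. Under $(\mathcal H_3)$, $(\tilde s-s)\log n\to0$ and $\tilde a\to a$ in probability. Since $\log k\le2\log n$, the ratios $\tilde\lambda_k/\lambda(k)$ are bounded above and below in the first case, and tend uniformly to one in the second. The same then holds for $b_k/w(k)$. ∎

Put $\ell_k=2nf_k^2/\sigma^2$ and

$$S(t)=\sum_{k\ge1}b_k\ell_k\sin^2(2\pi kt),\qquad Q(t)=\sum_{k\ge1}b_k^2(1+\ell_k)\sin^2(2\pi kt).$$

**Lemma 5.2.** *The following statements hold on $\Omega_n$.*

1. *$S(t)+Q(t)\le CD(t)$ for all $t$.*
2. *$S(t)\ge cD(t)$ for $r_n\le|t|\le2n^{-1/3}$.*
3. *Under $(\mathcal H_3)$, $S(r_nu)$ and $Q(r_nu)$ tend to $|u|^{2H}$, locally uniformly in $u$. So does $\sum_{k\ge1}w(k)\lambda(k)\sin^2(2\pi kr_nu)$.*

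*Proof.* Sum over dyadic blocks and use the upper bound in (2.1). For $0\le x_1<x_2\le\infty$, this gives

$$\sum_{x_1<k\le x_2}w(k)(\lambda(k)+\ell_k)\sin^2(2\pi kt)\le C\int_{x_1/2}^{2x_2}w(x)\lambda(x)\min(1,x|t|)^2dx.\tag{5.5}$$

Since $w\le\min(1,\lambda)$, statement 1 follows from (5.4) and (5.5).

For statement 2, let $x^*=1/(4|t|)$, so that $n^{1/3}/8\le x^*\le n^2$. For $k\le x^*$, we have $|\sin(2\pi kt)|\ge4k|t|$. Apply (2.1) to those blocks $(x^*B^{-j-1},x^*B^{-j}]$, $j\ge0$, that lie above $q$. We obtain

$$S(t)\ge ct^2\int_{Bq}^{x^*}x^2w\lambda=cN^3t^2\big(\Phi(x^*/N)-\Phi(Bq/N)\big).$$

Now $\Phi(y)\sim y^{3-p}/(3-p)$ at zero, $q=o(n^{1/3})$ and $n^{1/3}=o(N)$. Hence the second term is negligible compared with the first. Moreover, $\Phi(x^*/N)\ge\Phi(4x^*/N)/16$. This proves statement 2.

For statement 3, let $t=r_nu$ with $u$ bounded, and fix a small $\eta>0$. Starting from $q$, take consecutive blocks $(x,(1+\eta)x]$ until $\eta^{-1/2}/r_n$ is passed. On each block, $w$ and $\lambda$ vary by a factor $1+O(\eta)$, and $\sin^2(2\pi xt)$ oscillates by at most $C\sqrt\eta\,\min(1,xr_n)^2$. Uniformly over the blocks, the number of integers is equivalent to the length, and $\sum\ell_k\sim\int\lambda$ by $(\mathcal H_3)$.

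By (5.1) and (5.3)–(5.5), the frequencies beyond these blocks contribute at most $CD(2\sqrt\eta\,r_n)\le C\eta^s$ to the sums and to the integral below. The frequencies below $q$ contribute at most $CN^3r_n^2\Phi(2q/N)=o(1)$. Since $w^2(1+\lambda)=w\lambda$ and $\eta$ is arbitrary, each of the three sums equals

$$\int_0^\infty w(x)\lambda(x)\sin^2(2\pi xt)\,dx+o(1)=N\int_0^\infty\frac{\sin^2(2\pi zy)}{z^p(1+z^p)}\,dz+o(1),\qquad y=N|t|.$$

As $y\to0$, the last integral is equivalent to $4\pi^2y^2\Phi(\infty)$ if $s>1/4$, to $4\pi^2y^2\log(1/y)$ if $s=1/4$, and to $y^{2p-1}\int_0^\infty z^{-2p}\sin^2(2\pi z)\,dz$ if $s<1/4$. For $s=1/4$, we have $\log(1/(Nr_n))\sim\frac13\log n$. Comparison with (2.2) gives the limit, uniformly for $u$ bounded away from zero. Small values of $u$ are covered by the bound $CD(r_nu)\le C|u|^{2s}$. ∎

### 5.2. Proof of Theorem 2.1

In this subsection and the next, we condition on the first $m$ observations and work on $\Omega_n$. After a rotation of the circle, we may assume that $\theta=0$. Then $R_i=\rho(X_i)+\varepsilon_i$, and the Fourier coefficients of $\rho$ equal $f_k$ for $|k|>q$. Let $n'=n-m$.

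For a real trigonometric polynomial $G=\sum_{|k|>q}G_ke_k$, put

$$U(G)=\frac1{n\sigma^2}\sum_{m<i<j\le n}R_iR_jG(X_i+X_j),\qquad\gamma(x)=\int\rho(y)G(x+y)\,dy=\sum_kG_kf_ke_k(x).$$

The Hoeffding decomposition reads

$$U(G)-\mathbb EU(G)=\frac{n'-1}{n\sigma^2}\sum_{i>m}\big(R_i\gamma(X_i)-\mathbb ER_i\gamma(X_i)\big)+\frac1{n\sigma^2}\sum_{m<i<j}\pi\big[R_iR_jG(X_i+X_j)\big],\tag{5.6}$$

where $\pi$ is the orthogonal projection on degenerate kernels. Since $\mathbb E[R_i^2\mid X_i]\le C$, we obtain

$$\operatorname{Var}U(G)\le C\mathcal Q(G),\qquad\mathcal Q(G)=\frac n{\sigma^2}\|\gamma\|^2+\frac12\|G\|^2=\sum_{k\ge1}|G_k|^2(1+\ell_k).$$

Let $G^t(x)=\sum_kb_k\cos(2\pi k(x-2t))$. Then $L_n(t)=U(G^t)$ and $\mathcal Q(G^t-G^{t'})=Q(t-t')$. Put $\Lambda(t)=L_n(t)-L_n(0)$ and $V=\Lambda-\mathbb E\Lambda$. We have

$$\mathbb E\Lambda(t)=-\frac{n'(n'-1)}{2n^2}S(t),\qquad\mathbb E(V(t)-V(t'))^2\le CD(t-t').\tag{5.7}$$

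We chain along the dyadic subdivisions of $[-T,T]$, bounding the largest squared increment at each level by the sum of all of them. This yields

$$\Big(\mathbb E\sup_{|t|\le T}V(t)^2\Big)^{1/2}\le C\sum_{l\ge0}\big(2^lD(2^{-l}T)\big)^{1/2}\le C\big((1+NT)D(T)\big)^{1/2}.\tag{5.8}$$

For the last inequality, use the monotonicity of $D$ until $2^{-l}T\le1/N$, and then (5.2) with $\beta>1$.

Let $A\ge1$ and $T=2^jAr_n\le4n^{-1/3}$, with $j\ge1$. For $T/2\le|t|\le\min(T,2n^{-1/3})$, Lemma 5.2 gives $\mathbb E\Lambda(t)\le-2cD(T)$. By (5.8), the probability that $\Lambda$ exceeds $-cD(T)$ somewhere on this set is at most

$$C\,\frac{1+NT}{D(T)}\le C\Big(\frac1{D(T)}+T\Big),$$

because $D(T)\ge cN$ when $NT>1$. Moreover, $D(T)\ge c(T/r_n)^{2s}$. Summing over $j$, we find that with probability at least $1-C(A^{-2s}+n^{-1/3})$,

$$\Lambda(r_nu)\le-c|u|^{2s}\qquad\text{for all }A\le|u|\le2n^{-1/3}/r_n.\tag{5.9}$$

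By (2.4),

$$\frac{\hat\theta_n-\theta}{r_n}=\frac{\int_{J_n}u\,e^{\Lambda(r_nu)}du}{\int_{J_n}e^{\Lambda(r_nu)}du},\tag{5.10}$$

where $J_n$ contains $\{|u|\le n^{-1/3}/(2r_n)\}$ and is contained in $\{|u|\le2n^{-1/3}/r_n\}$. On the event (5.9), the modulus of this ratio is at most $A+C\exp(\sup_{|u|\le1}|\Lambda(r_nu)|)$. The supremum has bounded expectation by (5.7) and (5.8). This proves Theorem 2.1. ∎

### 5.3. Proof of Theorem 2.2

We claim that, for every $A>0$,

$$\big(\Lambda(r_nu)\big)_{|u|\le A}\xrightarrow{\ \mathcal L\ }\big(\log Z(u)\big)_{|u|\le A}\qquad\text{in }C[-A,A].\tag{5.11}$$

The means converge uniformly by Lemma 5.2. By (5.2) and (5.7),
$$\mathbb E(V(r_nu)-V(r_nv))^2\le C|u-v|^\beta\qquad\text{for }|u-v|\le1,$$
so Kolmogorov's criterion gives tightness. It remains to identify the finite-dimensional limits.

Let $G$ be a fixed finite linear combination of the functions $G^{r_nu}-G^0$. By Lemma 5.2 and polarization, $\mathcal Q(G)$ tends to the variance $v$ of the same combination of the $W_H(u)$. In particular, $n\|\gamma\|^2$ and $\|G\|$ are bounded. Since $xw(x)\le N$ and $\sum_kw(k)\le CN$, we also have

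$$\max_k|G_k|\le CNr_n\to0,\qquad\|G\|_\infty\le CN=o(n),\qquad\|\gamma\|_\infty\le\|\rho\|\,\|G\|\to0.\tag{5.12}$$

Fix $\eta>0$. Let $\bar\varepsilon_i$ be a bounded function of $\varepsilon_i$ with mean zero and variance $\sigma^2$, such that $\mathbb E(\bar\varepsilon_i-\varepsilon_i)^2\le\eta^2$. Put

$$\mathcal M=\frac1{\sigma^2}\sum_{m<j\le n}\bar\varepsilon_j\Gamma_j(X_j),\qquad\Gamma_j(x)=\gamma(x)+\frac1n\sum_{m<i<j}\bar\varepsilon_iG(X_i+x).$$

The kernel $\bar\varepsilon_i\bar\varepsilon_jG(X_i+X_j)$ is degenerate, and $\mathbb E[(R_i-\bar\varepsilon_i)^2\mid X_i]\le\|\rho\|_\infty^2+\eta^2$. Comparing with (5.6) term by term, we see that the $L^2$ distance between $U(G)-\mathbb EU(G)$ and $\mathcal M$ is at most $C\eta+o(1)$.

The sum $\mathcal M$ is a martingale with predictable variation $\sigma^{-2}\sum_j\|\Gamma_j\|^2$, whose expectation tends to $v$. Expanding the square and bounding the variances of the linear, diagonal and off-diagonal terms, we get

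$$\operatorname{Var}\big(n\|\Gamma_j\|^2\big)\le C\Big(n\|\gamma\|^2\max_k|G_k|^2+\frac{\|G\|^4}n+\sum_k|G_k|^4\Big).$$

This tends to zero uniformly in $j$, so the predictable variation tends to $v$ in probability. Furthermore, by (5.12),

$$\sum_j\mathbb E\,\Gamma_j(X_j)^4\le C\Big(n\|\gamma\|^2\|\gamma\|_\infty^2+\frac{\|G\|^4}n+\frac{\|G\|^2\|G\|_\infty^2}{n^2}\Big)\to0.$$

Thus Lyapunov's condition holds, and the martingale central limit theorem [9, Corollary 3.1] gives $\mathcal M\to\mathcal N(0,v)$ in law. Letting $\eta\to0$ proves (5.11).

By (5.11), the two integrals in (5.10), restricted to $[-A,A]$, converge jointly in law to the corresponding integrals of $Z$. By (5.9), the remaining parts are negligible as $A\to\infty$. The same is true for $Z$, because $W_H(u)=o(|u|^{2H})$ almost surely. None of the bounds depends on $\theta$, and Theorem 2.2 follows. ∎

### 5.4. Proof of Theorem 2.3

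We first check that the prior lives on our classes. Fix $\alpha>\max(2,1/s)$. For $l\ge0$, let $f^{(l)}$ be the part of the cosine series of $f$ with frequencies in $(2^{l-1},2^l]$.

**Lemma 5.3.** *Suppose that $f=\sum_{l\ge0}f^{(l)}$ and that, for all $l$,*
$$1/M'\le2^{ls}\|f^{(l)}\|\le2^{ls}\|f^{(l)}\|_\alpha\le M'.\tag{5.13}$$
*Then $f$ is continuous and belongs to $\mathcal F(s,M)$, where $M$ depends only on $s$, $\alpha$ and $M'$. Moreover, $\Pi$-almost every $f$ satisfies $(\mathcal H_3)$, and (5.13) for some $M'$.*

*Proof.* Let $P$ be a trigonometric polynomial of degree at most $2^l$. The inequalities of Bernstein and Nikolskii give
$$\|P'\|_\alpha\le C2^l\|P\|_\alpha,\qquad\|P\|_\infty\le C2^{l/\alpha}\|P\|_\alpha,\qquad\|P\|_\alpha\le C2^{l(1/2-1/\alpha)}\|P\|.$$
We have $\tau_P(t)\le2t\|P'\|$. When $2^lt>1$, we use instead
$$\sup_{|u|<t}|P(x+u)|^\alpha\le|P(x)|^\alpha+\alpha\int_{x-t}^{x+t}|P|^{\alpha-1}|P'|,$$
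integrate in $x$ and apply Hölder's inequality. Altogether,
$$\tau_P(t)\le C\min\{2^lt,(2^lt)^{1/\alpha}\}\|P\|_\alpha.$$
Since $1/\alpha<s<1$, summation over $l$ shows that the series of $f$ converges uniformly, that $\sup|f|\le CM'$ and that $\tau_f(t)\le CM't^s$. The lower bounds on $|f_1|$ and $F_f$ follow directly from (5.13).

Under $\Pi$, the strong law of large numbers for $k^pf_k^2$ and summation by parts give the asymptotics in $(\mathcal H_3)$. As no $f_k$ vanishes, the lower bound in (5.13) follows. The variable $2^{ls}\|f^{(l)}\|_\alpha$ has bounded mean. By Nikolskii's inequality, it is a $C2^{-l/\alpha}$-Lipschitz function of standard Gaussian variables. Gaussian concentration and the Borel–Cantelli lemma give the upper bound. ∎

Fix $k_0\ge0$. Let $P_t$ be the law of the sample when the shift is $t$ and $f$ is drawn from $\Pi$, with $f_1,\dots,f_{k_0}$ replaced by zero. Write $\lambda_k=\lambda(k)\mathbf 1_{k>k_0}$. We shall show that $L_n$ is asymptotically the log-likelihood of this family.

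**Step 1: a sharp bound on the Kullback–Leibler divergence.** We prove that, for $t=r_nu$,

$$\limsup_n\mathrm{KL}(P_0,P_t)\le|u|^{2H}/2.\tag{5.14}$$

Given the times, $(Y_i)$ is centered Gaussian with covariance $\sigma^2\Sigma_t$, where

$$(\Sigma_t)_{ij}=\mathbf 1_{i=j}+\frac1n\sum_k\lambda_k\big[\cos2\pi k(X_i-X_j)+\cos2\pi k(X_i+X_j-2t)\big].$$

The sum of the two divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is

$$J(\Sigma,\Sigma')=\tfrac12\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\big\|_{\mathrm{HS}}^2.$$

The reflection $x\mapsto t-x$ exchanges $P_0$ and $P_t$. Hence $2\,\mathrm{KL}(P_0,P_t)=\mathbb EJ(\Sigma_0,\Sigma_t)$.

Let $d=\lceil N\log n\rceil$. Let $\bar\Sigma_t$ be defined like $\Sigma_t$ with the sum restricted to $k\le d$, and write $\Sigma_t-\Sigma_0=(\bar\Sigma_t-\bar\Sigma_0)+E$. For a fixed symmetric matrix $E'$, the quantity $\operatorname{tr}(A_1E'A_2E')$ increases with each of the positive semidefinite matrices $A_1$ and $A_2$. Since $\Sigma_t\succeq\bar\Sigma_t\succeq I$, the triangle inequality gives

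$$J(\Sigma_0,\Sigma_t)^{1/2}\le J(\bar\Sigma_0,\bar\Sigma_t)^{1/2}+\|E\|_{\mathrm{HS}}/\sqrt2.\tag{5.15}$$

Let $\Delta'$ and $\Delta''$ be the sums of $w(k)\lambda(k)\sin^2(2\pi kt)$ over $k\le d$ and over $k>d$. Each $X_i+X_j$ is uniform modulo 1, including when $i=j$. Therefore

$$\tfrac12\mathbb E\|E\|_{\mathrm{HS}}^2=\sum_{k>d}\lambda_k^2\sin^2(2\pi kt)\le(1+\lambda(d))\Delta''=(1+o(1))\Delta''.\tag{5.16}$$

For the first term in (5.15), let $\Psi$ be the $n\times2d$ matrix with entries $\sqrt{2/n}\cos(2\pi kX_i)$ and $\sqrt{2/n}\sin(2\pi kX_i)$. Then $\bar\Sigma_t=I+\Psi A_t\Psi^\top$. Here $A_t$ is block diagonal, and its $k$th block is $\lambda_k$ times the orthogonal projection on $(\cos2\pi kt,\sin2\pi kt)$.

Let $\mu=\max(1,\|\Psi^\top\Psi\|_{\mathrm{op}})$. Multiplying by $\Psi$ and adding an independent $\mathcal N(0,I-\mu^{-1}\Psi\Psi^\top)$ vector transforms $\mathcal N(0,A_t+\mu^{-1}I)$ into $\mathcal N(0,\bar\Sigma_t)$, for every $t$. The data processing inequality and a computation in dimension two give

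$$J(\bar\Sigma_0,\bar\Sigma_t)\le\sum_{k\le d}\frac{(\mu\lambda_k)^2}{1+\mu\lambda_k}\sin^2(2\pi kt)\le\mu^2\Delta'.\tag{5.17}$$

The matrix $\Psi^\top\Psi$ has mean $I$ and is a sum of $n$ independent positive semidefinite matrices of norm $2d/n$. The matrix Chernoff inequality [16, Theorem 1.1] therefore gives
$$\mathbb P(\mu>1+\eta)\le2d\exp\big(-\eta^2n/(6d)\big),\qquad0<\eta\le1.$$
Since $\mu\le2d$ and $n/d$ grows at least like a power of $n$, we get $\mathbb E\mu^2\to1$. By (5.15)–(5.17),

$$\big(2\,\mathrm{KL}(P_0,P_t)\big)^{1/2}\le(1+o(1))\big(\sqrt{\Delta'}+\sqrt{\Delta''}\big).$$

Lemma 5.2 gives $\Delta'+\Delta''\to|u|^{2H}$, so it suffices to show that one of the two terms vanishes. We use (5.3) and (5.5). If $s>1/4$, then $\Delta''\le C(\Phi(\infty)-\Phi(d/(2N)))\to0$. If $s\le1/4$, then $\Delta'\le C\Phi(2d/N)/\Phi(1/(Nr_n))\to0$. This proves (5.14).

**Step 2: the likelihood ratio.** Put $v=|u|^{2H}$, $\xi_n=\log(dP_t/dP_0)$ and $\chi_n=L_n(t)-L_n(0)$. The proof of (5.11) does not use the condition on $f_1$, and the other conditions survive the removal of finitely many harmonics, with another $M$. Hence (5.11) applies to almost every $f$. Integrating over $f$, we find that $\chi_n$ converges in law to $\mathcal N(-v/2,v)$ under $P_0$ and to $\mathcal N(v/2,v)$ under $P_t$.

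Under $P_0$, we have $\mathbb Ee^{\xi_n}=1$ and, by (5.14), $\liminf\mathbb E\xi_n\ge-v/2$. Thus $(\xi_n)$ is tight and its positive parts are uniformly integrable. Let $(\xi,\chi)$ be any subsequential limit in law of $(\xi_n,\chi_n)$. Fatou's lemma gives $\mathbb E\xi\ge-v/2=\mathbb E\chi$. For bounded continuous $\varphi\ge0$, it also gives

$$\mathbb E[e^\xi\varphi(\chi)]\le\lim_n\int\varphi(\chi_n)\,dP_t=\mathbb E[e^\chi\varphi(\chi)].$$

Letting $\varphi(x)$ increase to $e^{-x}$, we obtain $\mathbb Ee^{\xi-\chi}\le1$. Hence the nonnegative variable $e^{\xi-\chi}-1-(\xi-\chi)$ has mean at most zero, and $\xi=\chi$ almost surely.

Consequently, $\xi_n-\chi_n\to0$ in $P_0$-probability. By (5.11) and rotation invariance, for any sequence $(t_n)$, the finite-dimensional laws of $(dP_{t_n+r_nu}/dP_{t_n})_{u\in\mathbb R}$ under $P_{t_n}$ converge to those of $Z$.

**Step 3: the Bayes risk.** Let $\mathcal U=\eta\mathbb Z\cap[-A,A]$ with $0<\eta\le A$, and put

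$$\mathcal B_n(f)=\frac1{|\mathcal U|}\sum_{y\in\mathcal U}\mathbb E_{\theta_0+r_ny,f}\min\Big\{4A^2,\Big(\frac{T_n-\theta_0}{r_n}-y\Big)^2\Big\}.$$

The truncated loss is at least the squared error of the projection of $(T_n-\theta_0)/r_n$ on $[-A,A]$. In the family $(P_{\theta_0+r_ny})_{y\in\mathcal U}$, its average is therefore at least the Bayes risk of the posterior mean. By Step 2 and bounded convergence, that risk tends to

$$\mathcal B(A,\eta)=\frac1{|\mathcal U|}\sum_{y\in\mathcal U}\mathbb E\bigg(\frac{\sum_{u\in\mathcal U-y}uZ(u)}{\sum_{u\in\mathcal U-y}Z(u)}\bigg)^2>0.$$

Convergence of Riemann sums and Fatou's lemma give

$$\liminf_{A\to\infty}\liminf_{\eta\to0}\mathcal B(A,\eta)\ge\mathbb E\zeta_H^2.\tag{5.18}$$

Now condition $\Pi$ on $f_1,\dots,f_{k_0}$, and let $f^0$ be the corresponding trigonometric polynomial. After $f^0(X_i-\theta_0)$ is subtracted from $Y_i$, the law of the sample is within total variation $O(\sqrt n\,r_n)=o(1)$ of $P_{\theta_0+r_ny}$. Hence
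$$\liminf_n\mathbb E_\Pi[\mathcal B_n\mid f_1,\dots,f_{k_0}]\ge\mathcal B(A,\eta).$$
By Fatou's lemma,

$$\liminf_n\int_{\mathcal G}\mathcal B_n\,d\Pi\ge\mathcal B(A,\eta)\,\Pi(\mathcal G)\tag{5.19}$$

for every set $\mathcal G$ determined by finitely many coefficients. Since $\mathcal B_n\le4A^2$, approximation extends (5.19) to every measurable $\mathcal G$. The reverse Fatou lemma then gives $\limsup_n\mathcal B_n(f)\ge\mathcal B(A,\eta)$ for almost every $f$. Taking countably many $(A,\eta)$ and using (5.18), we obtain (2.5).

For $M$ large enough, Lemma 5.3 provides $\mathcal G\subset\mathcal F(s,M)$ with $\Pi(\mathcal G)>0$. Moreover,
$$\mathcal B_n(f)\le c^2+4A^2\sup_{\theta\in\Theta}\mathbb P_{\theta,f}(|T_n-\theta|\ge cr_n).$$
Choose $c^2=\mathcal B(A,\eta)/2$. Since (5.19) holds for every sequence $(T_n)$, we obtain (2.6). ∎

## 6. Proofs of the results for equispaced times

### 6.1. Proof of Theorem 3.1

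Write $\hat c_k=c_k+d_k+\xi_k$, where $c_k=f_ke_{-k}(\theta)$ and

$$\xi_k=\frac{\sin(\pi k/n)}{\pi k/n}\cdot\frac1n\sum_j\varepsilon_je_{-k}(X_j).$$

The $d_k$ are the Fourier coefficients of the difference between the noiseless step function and $f(\cdot-\theta)$. Hence $\sum_k|d_k|^2\le\tau_f(1/n)^2\le M^2n^{-2s}$. In particular, $t_{K_0/2}-\theta=O_{\mathbb P}(\delta_n)$, so $|t_{K_0/2}-\theta|\le1/(16K_0)$ with probability tending to one.

Let $K_0\le K\le K^*$, and let $z_k$ be deterministic complex numbers with $|z_k|\le1$. Summing over $K/B<k\le K$, we have

$$\sum z_k(\hat c_k^{\,2}-c_k^2)=\sum z_kd_k(2c_k+d_k)+2\sum z_k(c_k+d_k)\xi_k+\sum z_k\xi_k^2.$$

The first sum has modulus at most $Cn^{-s}K^{-s}$. The $\xi_k$ are orthogonal in $L^2$, so the second has $L^2$ norm at most $Cn^{-1/2}K^{-s}$.

The third sum has the form $n^{-2}\sum_{i,j}\varepsilon_i\varepsilon_jG(X_i+X_j)$. Since $K\le n/4$, orthogonality on the grid gives $n^{-1}\sum_j|G(X_j)|^2\le K$ and $n^{-1}\sum_j|G(2X_j)|^2\le K$. Hence its off-diagonal part in $L^2$, and its diagonal part in $L^1$, are at most $C\sqrt K/n$. By (3.1), $\sqrt K/n\le\delta_nK^{-s}$. We conclude that

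$$\mathbb E\Big|\sum z_k(\hat c_k^{\,2}-c_k^2)\Big|\le C\delta_nK^{-s}.\tag{6.1}$$

Put

$$\bar\psi_K(t)=\sum_{K/B<k\le K}f_k^2\sin(4\pi k(t-\theta)),\qquad\eta_K=\sup_{|t-\theta|\le1/(8K)}|\psi_K(t)-\bar\psi_K(t)|.$$

Bound the supremum by the value at $\theta$ plus the integral of the modulus of the derivative, and apply (6.1) to both. This gives $\mathbb E\eta_K\le C\delta_nK^{-s}$. On the same interval, (2.1) gives $|\bar\psi_K(t)|\ge cK^{1-2s}|t-\theta|$.

Suppose that $|t_{K/2}-\theta|\le1/(16K)$. Then the search interval at step $K$ contains $\theta$ and lies within $1/(8K)$ of it. Therefore $|\bar\psi_K(t_K)|\le|\psi_K(\theta)|+\eta_K\le2\eta_K$, and

$$|t_K-\theta|\le CK^{2s-1}\eta_K.\tag{6.2}$$

The right-hand side is at most $1/(32K)$ except on an event of probability at most $C\delta_nK^s$. By induction and summation of a geometric series, for each dyadic $K\in[K_0,K^*]$, both (6.2) and $|t_K-\theta|\le1/(32K)$ hold with probability at least $1-C\delta_nK^s-o(1)$.

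If $s>1/4$, then $\delta_nK_n^s\to0$. Hence (6.2) with $K=K^*$ gives $\theta_n^*-\theta=O_{\mathbb P}(\delta_nK_n^{s-1})=O_{\mathbb P}(r_n^*)$.

If $s\le1/4$, let $A$ be large and take a dyadic $K\in[n/A,2n/A]$. The later steps move the estimate by at most $1/(16K)$ in total. Thus $|\theta_n^*-\theta|\le1/K\le A/n$ with probability at least $1-CA^{-s}-o(1)$.

All these bounds are uniform in $\theta$ and $f$, which proves Theorem 3.1. ∎

### 6.2. Proof of Theorem 3.2

Let $t=r_n^*$, $\theta_0=1/(4n)$ and $\theta_1=\theta_0+t$. Let $\mathcal I=\{l:K^*<2^l\le n/4\}$. This set is empty when $s\le1/4$. With $f^{(l)}$ the dyadic blocks of a function drawn from $\Pi$, put

$$\mathcal W(x)=\sum_{l\ge0,\ l\notin\mathcal I}2^{-ls}\cos(2\pi2^lx),\qquad\Xi=\sum_{l\in\mathcal I}f^{(l)}.$$

Treating the frequencies up to $K^*$ and those above $n/4$ separately, we find

$$\|\mathcal W(\cdot-t)-\mathcal W\|_\infty\le C(tK_n^{1-s}+n^{-s})\le C\delta_n.\tag{6.3}$$

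If $s\ge1/2$, put $\phi=0$. If $s<1/2$, observe that the points $y_j=X_j-\theta_0$ and their mirror images $-y_j$ form, modulo 1, a grid of $2n$ distinct points with mesh $1/(2n)$. Let $\phi$ be the symmetric periodic piecewise linear function on this grid with

$$\phi(\pm y_j)=\mathcal W(y_j-t)-\mathcal W(y_j).$$

In both cases, $\|\phi\|_\infty\le Cn^{-s}$ and $\|\phi'\|_\infty\le Cn^{1-s}$. We compare two hypotheses:

- the shift is $\theta_0$ and the shape is $\mathcal W+\Xi+\phi$;
- the shift is $\theta_1$ and the shape is $\mathcal W+\Xi$.

Under each hypothesis, $(Y_j)$ is Gaussian. The two means are equal if $s<1/2$. If $s\ge1/2$, their squared Euclidean distance is at most $Cn\delta_n^2=C$ by (6.3). For $s\le1/4$, we have $\Xi=0$, so the two laws coincide whatever the noise.

For $s>1/4$, the covariances are $\sigma^2\Sigma_{\theta_0}$ and $\sigma^2\Sigma_{\theta_1}$, defined as in Step 1 of Section 5.4 with the frequencies of $\Xi$. These frequencies are at most $n/4$, so orthogonality on the grid gives

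$$\|\Sigma_{\theta_1}-\Sigma_{\theta_0}\|_{\mathrm{HS}}^2\le2\sum_{k>K^*}\lambda(k)^2\sin^2(2\pi kt)\le Cn^2t^2K_n^{1-4s}=Cn^2\delta_n^2K_n^{-p}=C.$$

Both matrices dominate $I$. Hence, in all cases, the Kullback–Leibler divergence between the two laws is bounded. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6], and thus to at least some $c_0>0$ that does not depend on $n$ or $M$.

It remains to check that the shapes lie in the class. Each block of $\mathcal W+\Xi$ is either $2^{-ls}\cos(2\pi2^lx)$ or a block of the function drawn from $\Pi$. By Lemma 5.3, there is $M_1$, independent of $n$, such that $\mathcal W+\Xi\in\mathcal F(s,M_1)$ with probability at least $1-c_0/4$.

The bounds on $\phi$ give $\phi_1=o(1)$, $\tau_\phi(u)\le Cu^s$ and

$$F_\phi(x)\le Cx^{-2s}\min\{(x/n)^{2s},(n/x)^{2-2s}\}.$$

On the same event, the triangle inequality in $\ell^2$ therefore gives $F_{\mathcal W+\Xi+\phi}(x)\ge x^{-2s}/(4M_1)$, except when $x/n$ lies in a fixed compact subinterval of $(0,\infty)$. Since this tail is nonincreasing in $x$, the bound extends to all $x\ge1$ with a smaller constant. Hence, for $M$ large enough, both shapes belong to $\mathcal F(s,M)$ with probability at least $1-c_0/4$.

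Finally, any estimator $T_n$ defines a test by choosing the nearer of $\theta_0$ and $\theta_1$. It follows that

$$\sup_{\theta\in\Theta,\,f\in\mathcal F(s,M)}\mathbb P_{\theta,f}(|T_n-\theta|\ge t/2)\ge\frac{c_0}2-\frac{c_0}4>0,$$

which proves Theorem 3.2. ∎

## References

[1] Arias-Castro, E. and Zheng, L. (2020). Template matching and change point detection by M-estimation. arXiv:2009.04072.

[2] Bercu, B. and Fraysse, P. (2012). A Robbins–Monro procedure for estimation in semiparametric regression models. *Ann. Statist.* **40** 666–693.

[3] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[4] Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

[5] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

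[6] Castillo, I. and Cator, E. (2011). Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. *Electron. J. Stat.* **5**, doi:10.1214/11-EJS599.

[7] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[8] Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

[9] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[10] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[11] Knapp, C. H. and Carter, G. C. (1976). The generalized correlation method for estimation of time delay. *IEEE Trans. Acoust. Speech Signal Process.* **24** 320–327.

[12] Koike, Y. (2016). On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614.

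[13] Lawton, W. H., Sylvestre, E. A. and Maggio, M. S. (1972). Self modeling nonlinear regression. *Technometrics* **14** 513–532.

[14] Sendov, B. and Popov, V. A. (1988). *The Averaged Moduli of Smoothness*. Wiley, Chichester.

[15] Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8** 225–248.

[16] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
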